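# How Much Can Migrating Gain? The Sharp Asymptotic Value of Flow Splitting in All-Stop Hybrid Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid switch serves a coflow with an optical circuit switch of rate $r_c$, which stops for time $\delta$ at each reconfiguration, and an electrical packet switch of rate $r_p=\beta r_c\le r_c$. The *Migrating* operation of Wang, Shen and Tian splits flows between the two switches and shortens the coflow completion time (CCT) by a factor of at most $1+\beta$. We ask how much splitting of any kind can gain over the best schedule that keeps each flow on one switch. We consider a single coflow with direct routing and any number of ports. The gain never exceeds $(1+\sqrt\beta)^2$. For long coflows, whose optimal CCT $T^*$ satisfies $T^*/\delta\to\infty$, the largest possible gain is
$$1+\sqrt{\beta\ln 4}+O(\beta^{2/3})\qquad(\beta\to0).$$
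In the same regime we determine the trade-off between splitting and CCT. If each port may split at most $\mu\sqrt\beta\,T^*/\delta$ flows, for fixed $\mu\ge0$, the worst-case loss is $1+\Phi(\mu)\sqrt\beta+O_\mu(\beta^{2/3})$ for an explicit function $\Phi$. The lower bounds come from explicit demand matrices and need no complexity assumption.

## I. Introduction

A stage of a data-parallel job ends only when a whole collection of flows, called a *coflow* [1], has been delivered. The relevant measure of network performance is therefore the coflow completion time (CCT). On an electrical packet switch (EPS), the CCT of a single coflow is determined by its busiest port. An optical circuit switch (OCS) is faster, but it connects the ports by one matching at a time and pays a delay $\delta$ for each matching.

Scheduling one demand matrix on an OCS is NP-hard and has 2-approximation algorithms [2], [3]. Towles and Dally [4] and Wu et al. [5] trade the number of configurations against idle circuit time by quantizing the demand and coloring a bipartite multigraph. Hybrid switches place a slow EPS beside the OCS, and Solstice [6] and Eclipse [7] are well-known schedulers for them. Wang, Shen and Tian [8] report an $O(\tau)$ guarantee, where $\tau$ is the largest number of flows at a port. They later treat multiple coflows [9] and not-all-stop switches [10].

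The operation introduced in [8] is *Migrating*. It shortens one configuration by $\varepsilon/r_c$ and adds $\varepsilon$ to every row and column sum of the matrix sent to the EPS. If the final CCT is $T$, these sums are at most $r_pT$. Any number of such steps therefore saves at most $\beta T$, where $\beta=r_p/r_c$. This is the gain expected from pooling the two bandwidths, and for $\delta=0$ no larger gain is possible.

Migrating makes individual flows use both switches. Schedulers for parallel fabrics often forbid this [11]–[13], because of packet reordering, buffering and control overhead. Dai et al. [14] study the complexity of related routing restrictions for link-load minimization in reconfigurable networks. To our knowledge, the effect of the restriction on the optimal CCT of a hybrid switch has not been determined.

We show that the effect has order $\sqrt\beta$, which is much larger than $\beta$. A configuration must last as long as its longest transfer. Shortening it costs packet bandwidth only at the ports whose transfers stick out, and different ports can pay for different configurations. Our contributions, all for a single coflow in the all-stop model with direct routing, are the following.

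- We construct arbitrarily long coflows on which every non-splitting schedule loses a factor $1+\sqrt{\beta\ln4}-O(\beta^{2/3})$. This holds with unlimited preemption on the OCS, and even if each port may split $o(T^*/\delta)$ flows, where $T^*$ is the optimal CCT.
- We give an algorithm that removes all splits from a schedule. For long coflows it loses a factor of at most $1+\sqrt{\beta\ln4}+\beta+o(1)$, so the constant $\sqrt{\ln 4}\approx1.177$ is sharp as $\beta\to0$.
- We extend both bounds to a budget of $\mu\sqrt\beta\,T^*/\delta$ split flows per port. For long coflows, the coefficients of $\sqrt\beta$ agree for every fixed $\mu\ge0$.

These results concern the power of splitting. They do not bound the approximation ratio of the full algorithm of [8], which also splits flows before Migrating.

Section II fixes the model, and Section III presents the algorithm. Section IV proves the upper and lower bounds. Section V gives numerical examples, and Section VI concludes.

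## II. Model and Problem Formulation

### A. System Model

*Network.* There are $N$ senders and $N$ receivers, together called ports. A coflow is a nonzero, nonnegative $N\times N$ matrix $D$, and each positive entry is a *flow*. We write $\rho(X)$ for the largest row or column sum of a matrix $X$.

*Optical circuit switch.* A configuration is a matching of senders to receivers, written as a partial permutation matrix $P_l$ and held for a duration $t_l\ge 0$. Each configuration is preceded by a delay $\delta>0$ during which all circuits are silent. A flow may use several configurations. Traffic is not relayed through other ports.

*Electrical packet switch.* The EPS works throughout the schedule and carries a matrix $E$ with $0\le E\le D$. We call $E_{ij}$ the *packet part* of the flow and $D_{ij}-E_{ij}$ its *circuit part*. We assume $0<\beta=r_p/r_c\le1$.

### B. Problem Formulation

A schedule must satisfy $E+\sum_l r_ct_lP_l\ge D$. Its CCT is
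$$T=\max\Big\{\sum_l(\delta+t_l),\ \rho(E)/r_p\Big\}.$$
For schedules with at least one configuration this is equivalent to the formulation in [8], since matchings can be completed and durations padded.

A flow is *split* if $0<E_{ij}<D_{ij}$. Let $T^*(D)$ be the optimal CCT. For real $m\ge0$, let $T_m(D)$ be the optimal CCT with at most $m$ split flows at each port. Thus $T_0/T^*$ is the most that any migration rule can gain over the best non-splitting schedule.

*Problem Definition (Value of Splitting).* For $\mu\ge0$, determine
$$G(\beta,\mu)=\lim_{X\to\infty}\ \sup\Big\{\frac{T_m(D)}{T^*(D)}:\ T^*(D)\ge X\delta,\ \ m=\mu\sqrt\beta\,\frac{T^*(D)}{\delta}\Big\},$$
where $D$ ranges over matrices of all sizes.

*The trade-off function.* We associate two numbers $\theta$ and $R$ with $\mu$. For $0\le\mu\le1$, they are defined by
$$\mu=\frac{1-\theta}{(1+\theta)R},\qquad R=\sqrt{1-\theta+2\ln(1+\theta)},\qquad 0\le\theta\le1. \tag{1}$$
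As $\theta$ runs from 0 to 1, $R$ increases and the expression for $\mu$ decreases from 1 to 0, so the solution is unique. For $\mu>1$, put $\theta=0$ and $R=1/\mu$. The first equation of (1) then still holds. Define
$$\Phi(\mu)=\frac R2+\frac{\ln(1+\theta)}{R}. \tag{2}$$
In particular, $\Phi(0)=\sqrt{\ln4}$, and $\Phi(\mu)=1/(2\mu)$ for $\mu\ge1$.

In Sections III and IV we choose units in which $\delta=r_c=1$ and $r_p=\beta$.

## III. The Algorithm

The algorithm reverses migration. It takes an arbitrary schedule and returns the packet parts of split flows to the OCS as cheaply as it can.

### A. Basic Absorption

A *piece* of length $\ell$ is a reservation of $\ell$ units of circuit time for one flow.

**Lemma 1.** *Suppose that the lengths of all pieces lie in a finite set $\Lambda$, and that each port has at most $n_\ell$ pieces of length $\ell$. Then the OCS can serve all pieces in time $\sum_{\ell\in\Lambda}n_\ell(1+\ell)$.*

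*Proof.* By König's theorem, a bipartite multigraph of maximum degree $k$ is a union of $k$ matchings. Apply this to each length separately. ∎

The quantization idea of [4], [5] already gives a bound of the right order.

**Theorem 1.** *Every coflow satisfies $T_0\le(1+\sqrt\beta)^2\,T^*$.*

*Proof.* Put $x=\sqrt\beta$ and lengthen every configuration of an optimal schedule by $x$. This costs at most $xT^*$ and gives every split flow at least $x$ more circuit time. Give a split flow with packet part $p$ another $\lfloor p/x\rfloor$ pieces of length $x$. It now fits on the OCS. Each port has at most $\beta T^*/x$ new pieces, which cost at most $(\sqrt\beta+\beta)T^*$ by Lemma 1. ∎

### B. Sharp Absorption

Three changes improve the constant. We lengthen configurations by varying amounts. We make some of the new configurations long enough to replace old ones. Finally, we use the old pieces freed in this way in pairs.

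The parameters are $\theta\in[0,1]$, $x>0$ and $\epsilon\in(0,1]$. For $t\ge0$, let
$$\kappa(t)=\max\Big\{0,\frac{\theta-t}{1+t}\Big\}.$$
Then $0\le\kappa(t)\le\theta$, and
$$(1+t)(1+\kappa(t))\ge1+\theta,\qquad 0<v\le\kappa(t)\ \Longrightarrow\ t\le\kappa(v). \tag{3}$$
The implication holds because its premise gives $(1+t)(1+v)\le1+\theta$.

Given a schedule with CCT $T$, the algorithm performs four operations.

*1) Cutting.* Replace each configuration of duration $t>1/\epsilon$ by $\lceil\epsilon t\rceil$ copies of duration $t/\lceil\epsilon t\rceil$. Afterwards $t_l\le1/\epsilon$ for all $l$, and $\sum_l(1+t_l)\le(1+\epsilon)T$.

*2) Itemizing.* Flows carried wholly by the EPS stay there. Every other flow gets an *item* of size $t_l$ and *weight* 0 for each configuration $l$ that contains it.

Write the packet part of a split flow as $(k+z)x$, with $k$ an integer and $0\le z<1$, and remove it from the EPS. Raise the size of one of the flow's items by $zx$ and give that item weight $z$. Also create $k$ *loose* items of size $x$ and weight 1.

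The items of a flow cover its demand. The weights at any port sum to at most $\beta T/x$.

*3) Pairing.* For $0\le u\le1$, the *regular piece* $A_l(u)$ has length
$$t_l+\frac{ux}{1+\kappa(t_l)}.$$
For $0<v\le\theta$, the *helper* $H(v)$ is a piece of length $x+\kappa(v)$. For $\theta<v\le1$, the helper $H(v)$ is a *token*, which lets an item of weight $z$ put $zx$ units back on the EPS.

A loose item takes $H(v)$ with $v$ uniform in $(0,1)$. An item of configuration $l$ and weight $z$ sets $h=\min\{\kappa(t_l)z,\,1-z\}$, draws $u$ uniformly from $(0,1)$, and follows Table I.

**Table I: Options of an item**

| Range of $u$ | The item takes |
|---|---|
| $u<z-h$ | $A_l(u)$ and $H(1-u/z)$ |
| $z-h\le u<z$ | $H(1-u/z)$ |
| $z\le u<z+h$ | $A_l(u)$ and $A_l(2z-u)$ |
| $z+h\le u$ | $A_l(u)$ |

*4) Rounding.* Round every piece length up to the nearest number of the form $(1+\epsilon)^k-1$, with $k\ge0$ an integer. Each item now has a probability distribution on finitely many options. Select one option for each item using Lemma 3 below, and schedule the selected pieces using Lemma 1.

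*5) Example.* Take $\theta=1$, $t_l=0$ and $z=1/4$, so that $h=1/4$. The item has size $x/4$, and the pieces $A_l(u)$ with $u<1/2$ are too short for it. Nevertheless, it needs a helper only with probability $1/4$, because the short pieces can be combined in pairs.

## IV. Theoretical Analysis

### A. Upper Bound

We write $|I|$ for the length of a union of intervals $I\subseteq[0,1]$.

**Lemma 2.** *Every option covers its item. An item of configuration $l$ takes in expectation $|I|$ regular pieces with index in $I$. An item of weight $z$ takes in expectation $z|I|$ helpers with index in $I$.*

*Proof.* The claims are clear for loose items. Any other item has size $t_l+zx$, and we check the four rows of Table I.

- In row 1, the regular piece covers $t_l$ and the helper covers $zx$.
- In row 2, $v=1-u/z$ satisfies $0<v\le h/z\le\kappa(t_l)\le\theta$. By (3), the helper is a piece of length at least $x+t_l$.
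- In row 3, the lengths sum to $2t_l+2zx/(1+\kappa(t_l))\ge t_l+zx$.
- In row 4, $z+h\le u<1$ forces $h=\kappa(t_l)z$. Hence $u\ge(1+\kappa(t_l))z$, and the piece is long enough.

The indices of regular pieces have density 1 on $(0,z-h)$ from row 1, on $(z-h,z+h)$ from row 3, and on $(z+h,1)$ from row 4. A helper is taken exactly when $u<z$, and its index $1-u/z$ is then uniform. ∎

The next lemma is an instance of the rounding method of Beck and Fiala [15].

**Lemma 3.** *Suppose each item has a distribution on finitely many options. Each option consumes nonnegative amounts of some resources, at most 4 units in total. Then one can select an option of positive probability for each item so that the consumption of each resource exceeds its expectation by at most 8.*

*Proof.* Call an option *floating* if its current probability lies in $(0,1)$. Call a resource *active* if the floating options together consume more than 8 units of it.

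Suppose there are $f>0$ floating options. At most $f/2$ items have one, and fewer than $4f/8$ resources are active. So some nonzero change of the floating probabilities preserves the total probability of every item and the expected consumption of every active resource. Move in that direction until a probability reaches 0 or 1, and repeat.

The expected consumption of a resource is unchanged while it is active. Once it is inactive, its consumption can grow by at most 8. ∎

**Lemma 4.** *The algorithm produces a schedule with at most $(1-\theta)\beta T/x+8$ split flows per port, and with none if $\theta=1$. Its CCT is at most*
$$(1+\epsilon)^2\Big[1+\frac{x}{2(1+\theta)}+\frac{\beta(1+\theta)\ln(1+\theta)}{x}+\beta\Big]T+\frac{32(2+x)}{\epsilon^2}. \tag{4}$$

*Proof.* Let $\Lambda$ be the set of rounded lengths of the pieces $A_l(u)$ and $H(v)$. For $\ell\in\Lambda$, put
$$n_\ell=\sum_l\big|\{u:A_l(u)\text{ rounds to }\ell\}\big|+\frac{\beta T}{x}\big|\{v\le\theta:H(v)\text{ rounds to }\ell\}\big|.$$
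A port has at most one item of each configuration. By Lemma 2, it therefore has in expectation at most $n_\ell$ pieces of length $\ell$ and at most $(1-\theta)\beta T/x$ tokens.

Introduce one resource for each port and length, and one token resource for each port. An option takes at most two objects, each counted at two ports, so Lemma 3 applies. Afterwards every port has at most $n_\ell+8$ pieces of length $\ell$ and at most $(1-\theta)\beta T/x+8$ tokens.

A flow remains split only if it holds a token, and no tokens exist when $\theta=1$. No packet part has grown, so the EPS finishes by time $T$.

By Lemma 1, the OCS needs time at most $\sum_\ell(n_\ell+8)(1+\ell)$. Rounding multiplies $1+\ell$ by at most $1+\epsilon$, so
$$\sum_\ell n_\ell(1+\ell)\le(1+\epsilon)\Big[\sum_l\Big(1+t_l+\frac{x}{2(1+\kappa(t_l))}\Big)+\frac{\beta T}x\int_0^\theta\big(1+\kappa(v)+x\big)\,dv\Big].$$
By (3), $1/(1+\kappa(t_l))\le(1+t_l)/(1+\theta)$. The integral equals $(1+\theta)\ln(1+\theta)+\theta x$. Together with $\sum_l(1+t_l)\le(1+\epsilon)T$, this gives the first term of (4).

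All unrounded lengths are at most $x+1/\epsilon$. Summing a geometric series gives
$$8\sum_{\ell\in\Lambda}(1+\ell)\le\frac{8(1+\epsilon)^2}{\epsilon}\Big(1+x+\frac1\epsilon\Big)\le\frac{32(2+x)}{\epsilon^2}.\qquad ∎$$

**Theorem 2.** *For $0<\beta\le1$ and $\mu\ge0$ there is a constant $c=c(\beta,\mu)$ with the following property. If $T^*\ge c$ and $m=\mu\sqrt\beta\,T^*$, then*
$$T_m\le\big(1+\Phi(\mu)\sqrt\beta+\beta\big)T^*+c\,(T^*)^{2/3}.$$

*Proof.* Run the algorithm on an optimal schedule. Use the $\theta$ and $R$ associated with $\mu$, and set
$$\epsilon=(T^*)^{-1/3},\qquad x=(1+\epsilon)(1+\theta)R\sqrt\beta.$$
By (2), the bracket in (4) is at most $(1+\epsilon)(1+\Phi(\mu)\sqrt\beta+\beta)$. This gives the bound on the CCT.

If $\mu=0$, then $\theta=1$ and no flow is split. If $\mu>0$, then by (1) each port has at most $m/(1+\epsilon)+8$ split flows. This is at most $m$ once $(T^*)^{2/3}\ge16/(\mu\sqrt\beta)$. ∎

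### B. Lower Bound

**Parameters.** Fix $\mu$ with its $\theta$ and $R$, and put $\lambda=R^2-2\ln(1+\theta)$. Thus $\lambda=1-\theta$ for $\mu\le1$, and $\lambda=1/\mu^2$ for $\mu>1$. In both cases $0\le\lambda\le1-\theta$ and $(\theta+\lambda/2)\mu=\lambda/(2R)$. Hence (2) can be written as
$$\Phi(\mu)=R-(\theta+\lambda/2)\mu. \tag{5}$$

Assume $\beta\le10^{-4}$ and set
$$\Delta=\frac1{\lceil\beta^{-1/6}\rceil},\qquad \eta=\Delta^2,\qquad n=\max\{1,\lceil\theta/\Delta\rceil-1\},\qquad S=n\Delta+\eta.$$
Then $\beta^{1/6}/2\le\Delta\le1/5$, $S<1$ and $|S-\theta|\le2\Delta$. Choose a rational $\lambda'\in[0,1-S]$ with $|\lambda'-\lambda|\le3\Delta$.

Put $s_i=i\Delta$. Let $w_1=\Delta-2\eta+\lambda'/2$, and let $w_i=\Delta-2\eta$ for $2\le i\le n$. Define
$$Z=\sum_{i=1}^n\frac{w_i}{1+s_i},\qquad \nu_i=\frac{w_i}{Z(1+s_i)^2},\qquad Q_i=\Big\lfloor\frac{\nu_i\eta}{\beta}\Big\rfloor.$$
The $\nu_i$ are positive rationals, and
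$$\sum_i\nu_i(1+s_i)=1,\qquad\sum_i\sqrt{w_i\nu_i}=\sqrt Z. \tag{6}$$
Since $Z\le1$ and $w_i\ge\Delta/3$, we have $\nu_i\eta/\beta\ge\Delta^3/(12\beta)\ge1/(96\sqrt\beta)>1$. So every $Q_i\ge1$.

Let $T$ be any positive integer for which every $L_i=\nu_iT$ is an integer multiple of $Q_i!$. There are arbitrarily large such $T$. Put $L=\sum_iL_i$. By (6), $T/2\le L\le T$.

**The demand matrix.** Divide the *colors* $0,\dots,L-1$ into $n$ *classes*, with class $i$ consisting of $L_i$ consecutive colors. The matrix $D$ has one block for every pair $(i,q)$ with $1\le i\le n$ and $1\le q\le Q_i$. Different blocks use different ports, and zero rows are added to make $D$ square.

Block $(i,q)$ has senders $\mathbb Z_q\times\mathbb Z_L$ and *shared receivers* $\{1,\dots,q-1\}\times\mathbb Z_L$. For every color $l$ and every $g\in\mathbb Z_L$, it contains the following flows of color $l$:

- a flow from sender $(l+a,\ g+l)$ to shared receiver $(a,g)$, for each $a=1,\dots,q-1$;
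- a *private* flow from sender $(l,g)$ to a new receiver that has no other flow.

The two coordinates of a sender are read modulo $q$ and $L$. No two flows have the same pair of endpoints. Every sender and every shared receiver has exactly one flow of each color.

A flow of class $j$ has size $s_j$, with one exception. In block $(i,q)$, the private flows of class $i$ have size
$$s_i+q\beta/\nu_i\ \le\ s_i+\eta.$$

**Lemma 5.** *$T^*(D)\le T$.*

*Proof.* Use one configuration for each color, of duration $s_j$ if the color has class $j$. By (6), this takes time $T$. Send the excess of each enlarged flow through the EPS. A sender of block $(i,q)$ has exactly $L_i/q$ enlarged flows, so its packet load is $(L_i/q)(q\beta/\nu_i)=\beta T$. A receiver has at most one enlarged flow, so its packet load is at most $\beta T$. ∎

**Values of configurations.** Now consider any schedule of $D$ with CCT $T'\le2T$ and at most $m$ split flows per port. Let $K$ be its number of configurations. Call a flow *diverted* if its packet part is at least $\eta$. Each port has at most
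$$\xi=2\beta T/\eta$$
diverted flows. All flows are larger than $\eta$. Hence an undiverted flow has a positive circuit part, and if it is also unsplit, it lies wholly on the OCS. Counting the undiverted flows of one sender gives
$$K\ge L-\xi. \tag{7}$$

For $y>0$, the *$y$-value* of a configuration is 2 if its duration is at least $y$, and 1 otherwise. The $y$-value of a flow is the sum of the $y$-values of the configurations that contain it. The following observation accounts for all possible preemptions.

> A flow with a positive circuit part has $y$-value at least 1. A flow with circuit part at least $y$ has $y$-value at least 2.

Indeed, the latter flow needs either two configurations or one of duration at least $y$.

Let $F(y)$ be the total $y$-value of all configurations. The flows of any one port have total $y$-value at most $F(y)$. Define
$$F_0(y)=L+\sum_{i:\,s_i\ge y}L_i,\qquad U(y)=F(y)-F_0(y)+m+2\xi,\qquad U_i=U(s_i-\eta)+2\xi.$$
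Here $F_0$ is the total value of the schedule in Lemma 5. The function $U$ is nonincreasing on each interval $(s_{i-1},s_i]$ and on $(s_n,\infty)$, because $F_0$ is constant there.

The next lemma says that a schedule with little surplus value just below $s_i$ must have a large surplus just above $s_i$.

**Lemma 6.** *We have $U(y)\ge0$ for all $y>0$. Moreover, for every $i$,*
$$\int_{s_i}^{s_i+\eta}U(y)\,dy\ \ge\ \frac{\nu_i\beta T^2}{2U_i}.$$

*Proof.* If all flows of a sender lay wholly on the OCS, the observation would give them total $y$-value at least $F_0(y)$. A diverted flow lowers this bound by at most 2, and any other split flow lowers it by at most 1. So $F(y)\ge F_0(y)-m-2\xi$, which is the first claim. In particular, $U_i\ge2\xi>0$.

Fix a block $(i,q)$, and put $y^-=s_i-\eta$ and $y^+=s_i+q\beta/\nu_i$. Note that $F_0(y^-)=F_0(s_i)=F_0(y^+)+L_i$.

*Shared receivers.* An undiverted flow of class at least $i$ has circuit part at least $y^-$. The flows of a shared receiver therefore have total $y^-$-value at least $F_0(s_i)-2\xi$. So the configurations that contain none of its flows have total $y^-$-value at most
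$$J:=F(y^-)-F_0(s_i)+2\xi=U_i-m-2\xi.$$
Their total $y^+$-value is no larger. Hence the flows of each of the $(q-1)L$ shared receivers have total $y^+$-value at least $F(y^+)-J$.

*Private flows.* The block has $L$ private flows of each color, and those of class at least $i$ have size at least $y^+$. Each of the $qL$ senders loses at most $m+2\xi$ in value through split and diverted flows. So the private flows have total $y^+$-value at least $LF_0(s_i)-qL(m+2\xi)$.

*Senders.* Counted at the senders, the flows of the block have total $y^+$-value at most $qLF(y^+)$. Dividing by $L$, we obtain
$$qF(y^+)\ge(q-1)\big(F(y^+)-J\big)+F_0(y^+)+L_i-q(m+2\xi).$$
This rearranges to
$$U(s_i+q\beta/\nu_i)\ge L_i-(q-1)U_i. \tag{8}$$

For $0<p\le Q_i\beta/\nu_i$, apply (8) with $q=\lceil p\nu_i/\beta\rceil$. Monotonicity gives
$$U(s_i+p)\ge\nu_i\big(T-pU_i/\beta\big).$$
The right side vanishes at $p=\beta T/U_i$. This point lies in the permitted range, since
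$$\frac{\beta T}{U_i}\le\frac{\beta T}{2\xi}=\frac\eta4\le\frac{Q_i\beta}{\nu_i},$$
where the last step uses $\lfloor X\rfloor\ge X/2$ for $X\ge1$. Integrate up to that point and use $U\ge0$ beyond it. ∎

**Lemma 7.** *$T'-T\ge\sqrt{2\beta Z}\;T-(S+\lambda'/2)\,m-4\xi$.*

*Proof.* The number of configurations of duration at least $y$ is $F(y)-K$. Hence
$$T'\ge K+\int_0^S\big(F(y)-K\big)\,dy,\qquad T=L+\int_0^S\big(F_0(y)-L\big)\,dy.$$
Subtracting gives
$$T'-T\ge(1-S)(K-L)+\int_0^SU(y)\,dy-S(m+2\xi). \tag{9}$$

Since $F(s_1-\eta)\le2K$ and $F_0(s_1-\eta)=2L$, we have $K-L\ge(U_1-m-4\xi)/2$. Combine this bound, with weight $\lambda'$, and (7), with weight $1-S-\lambda'$:
$$(1-S)(K-L)\ge\frac{\lambda'}2(U_1-m-4\xi)-(1-S-\lambda')\xi. \tag{10}$$

The intervals $(s_{i-1}+\eta,\ s_i-\eta]$ and $(s_i,\ s_i+\eta]$, for $1\le i\le n$, are disjoint subsets of $(0,S]$. On the first of these, $U(y)\ge U(s_i-\eta)=U_i-2\xi$. Lemma 6 therefore gives
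$$\int_0^SU(y)\,dy\ge\sum_i\Big[(\Delta-2\eta)(U_i-2\xi)+\frac{\nu_i\beta T^2}{2U_i}\Big]. \tag{11}$$

Insert (10) and (11) into (9). The multiples of $\xi$ that are subtracted total at most $(1+\lambda'+3S)\xi\le4\xi$. Thus
$$T'-T\ge\sum_i\Big[w_iU_i+\frac{\nu_i\beta T^2}{2U_i}\Big]-(S+\lambda'/2)m-4\xi.$$
By the AM–GM inequality, the $i$th bracket is at least $T\sqrt{2\beta w_i\nu_i}$. Now use (6). ∎

**Theorem 3.** *For every $\mu\ge0$ there is a constant $c_\mu$ such that, for all $0<\beta\le1$,*
$$1+\Phi(\mu)\sqrt\beta-c_\mu\beta^{2/3}\ \le\ G(\beta,\mu)\ \le\ 1+\Phi(\mu)\sqrt\beta+\beta.$$
*In particular, $G(\beta,0)=1+\sqrt{\beta\ln4}+O(\beta^{2/3})$.*

*Proof.* The upper bound follows from Theorem 2. Since $G\ge1$, enlarging $c_\mu$ lets us assume $\beta\le10^{-4}$ in the lower bound.

Use the matrices constructed above. We have $\xi\le8\beta^{2/3}T\le T/4$. Lemma 5, and (7) applied to an optimal schedule, give $T/4\le T^*\le T$. So $T^*\to\infty$ as $T\to\infty$.

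A schedule with at most $\mu\sqrt\beta\,T^*$ split flows per port has at most $m=\mu\sqrt\beta\,T$ of them. If its CCT $T'$ exceeds $2T$, the required bound holds, because $\Phi(\mu)\le R\le\sqrt{\ln4}$. Otherwise Lemma 7 gives
$$\frac{T'}{T^*}\ge\frac{T'}T\ge1+\Big(\sqrt{2Z}-(S+\lambda'/2)\mu\Big)\sqrt\beta-32\beta^{2/3}.$$
Comparing the sum with an integral,
$$2Z=\frac{\lambda'}{1+\Delta}+2(1-2\Delta)\sum_{i=1}^n\frac{\Delta}{1+i\Delta}=\lambda+2\ln(1+\theta)+O(\Delta)=R^2+O(\Delta).$$
Also $S+\lambda'/2=\theta+\lambda/2+O(\Delta)$. Since $R>0$ depends only on $\mu$, (5) shows that the coefficient of $\sqrt\beta$ is $\Phi(\mu)+O_\mu(\Delta)$. Finally, $\Delta\sqrt\beta\le\beta^{2/3}$. ∎

Lemma 7 holds for every $m$. Applied to the matrices for $\mu=0$, it shows that the lower bound $1+\sqrt{\beta\ln4}-O(\beta^{2/3})$ survives any budget of $o(T^*)$ split flows per port. On these matrices $\tau=L=\Theta(T^*)$. Thus, for small $\beta$, recovering a fixed fraction of the gain requires some port to split $\Omega(\sqrt\beta\,\tau)$ flows. One Migrating step splits at most one flow per port.

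## V. Numerical Examples

### A. The Trade-off Curve

Table II lists values of the coefficient in Theorem 3.

**Table II: Split budget and loss coefficient**

| $\mu$ | 0 | 0.122 | 0.291 | 0.549 | 1 | 2 |
|---|---|---|---|---|---|---|
| $\Phi(\mu)$ | 1.177 | 1.063 | 0.927 | 0.751 | 0.500 | 0.250 |

### B. A Small Switch

The construction of Section IV needs small $\beta$ and many ports. A gain well above $1+\beta$ already occurs at the rate ratio $\beta=0.1$ used in [8]. The example is based on a standard edge-coloring gadget that forces pendant edges to have different colors, which the blocks of Section IV generalize. Let $r_c=1$, $r_p=0.1$, $\delta=6$ and $N=5$, and let the nonzero rows of $D$ be
$$\begin{pmatrix}4&4&7&0&0\\4&4&0&7&0\\4&4&0&0&7\end{pmatrix}.$$

Three configurations of duration 4 take time 30. They leave 3 units of each large flow, which the EPS delivers in the same time. So $T^*\le30$.

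Suppose a non-splitting schedule had CCT below 39. The EPS could carry less than 3.9 units per port, so every flow would lie on the OCS, and at least three configurations would be needed.

- With four or more configurations, the CCT is at least $24+15=39$.
- With exactly three, each flow is served once, and the first two receivers are busy in every configuration. The three large flows then lie in different configurations, so the CCT is at least $18+21=39$.

Hence $T_0/T^*\ge1.3$. Migrating, started from any non-splitting schedule, cannot get below $39/1.1>35$.

## VI. Conclusions

In an all-stop hybrid switch, splitting flows can shorten the CCT by a fraction of order $\sqrt{r_p/r_c}$, whereas Migrating saves a fraction of at most $r_p/r_c$. For long coflows and a slow packet switch, the sharp coefficient is $\sqrt{\ln4}$. The function $\Phi$ gives the worst-case loss that remains under a budget of split flows.

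Two questions are left open. When short coflows are included, Theorems 1 and 3 only place the coefficient between $\sqrt{\ln4}$ and 2. We also have not determined $G(\beta,\mu)$ exactly for a fixed rate ratio.
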